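# Does an optimal continuous relaxation labeling scheme exist?

Claude

*Autonomous unpublished manuscript*

*A probabilistic relaxation labeling (PRL) scheme repeatedly recomputes each pixel's class probability from those nearby, using the same rule at every pixel. Poole showed that the scheme which is best at each single iteration misses the exact posterior on a window of radius two. We ask whether any other scheme can reach it. We consider two classes, class-conditionally independent data, and labels forming either a dependent Markov chain with positive transitions or a ferromagnetic Ising field. We prove that no finite sequence of continuous nearest-neighbour updates, however long, computes the posterior on a window of radius $w\ge2$.*

*Yet $w$ continuous updates can reproduce that posterior with probability arbitrarily close to one. So when the initial probabilities have full support, no continuous scheme of $w\ge 2$ iterations minimizes the mean squared error. The proof gives a general criterion under which a nonlinear filter is not a cascade of continuous filters with smaller windows.*

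Contextual classification tries to improve the label of a pixel by consulting data at a distance. Relaxation labeling [9] does so economically. Each pixel holds only its current *a posteriori* probability (PP), and it consults only its neighbours. We want to know whether this economy has an unavoidable price.

To set notation, pixel $s\in\mathbb Z^D$ has class $Y_s\in\{0,1\}$, data $X_s$ and initial PP $q_s^0=P(Y_s=1\mid X_s)$. Write $S_w=\{s:|s|_1\le w\}$. A *nearest-neighbour scheme* is a finite sequence of functions $g^k:[0,1]^{S_1}\to[0,1]$, applied as

$$q^k_s=g^k\big((q^{k-1}_{s+u})_{u\in S_1}\big).$$

After $w$ iterations the origin has heard from $S_w$. The benchmark is therefore $F^w$, the posterior of $Y_0$ given all the initial PPs in $S_w$.

Poole [7], using a formulation close to Peleg's [6], studied *incrementally optimal updating* (IOU), in which each $g^k$ is the true posterior given its arguments. Auto-context [11] is a later relative. Poole proved that two IOU steps do not give $F^2$ on a Markov chain, and inferred that no scheme does. His argument fixes $g^1=F^1$, however. A different first step might pass on more, and further iterations might finish the job.

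There are three reasons to expect that they would.

- Every linear filter on a line factors into three-pixel filters, by factoring a real polynomial into quadratics. Zhou [13] bases a universality theorem on such factorizations.
- Kolmogorov [4] showed that every continuous function on a cube is an exact superposition of continuous functions of two variables. Obstructions such as Vitushkin's [12] require smoothness.
- Li, Lin and Shen [5] showed that deep residual networks with one channel and kernels of size two approximate, in $L^p$, every continuous shift-equivariant map of periodic images of a fixed size. Their negative results concern kernels of size one or a restricted form of layer.

We show that exact computation is nevertheless impossible, assuming only continuity of the updates. Indecomposable rules have been studied for cellular automata on finite alphabets [8]. We know of no earlier result for real-valued pixels that allows arbitrary continuous rules and arbitrary depth.

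## Image models and the context function $F^w$

The data are class-conditionally independent, with the same two distributions at every pixel. The labels follow one of two models.

- **The tooth-comb model** of [7]. Here $D=1$ and $Y$ is a stationary Markov chain. Its transition probabilities are positive, and $P_{00}P_{11}\ne P_{01}P_{10}$, so the labels are not independent.
- **The Ising model.** Here $D\ge2$, and $\sigma=2Y-1$ is a nearest-neighbour Ising field with coupling $0<J<\infty$ and any uniform external field. We take the infinite-volume limit with plus boundary conditions.

Both laws are invariant under shifts and coordinate reflections. Let $\pi_0,\pi_1$ be the class priors. For $A\subseteq S_w$, let $W(A)>0$ be the probability that the class 1 pixels of $S_w$ are exactly $A$, divided by $\pi_1^{|A|}\pi_0^{|S_w\setminus A|}$. Bayes' rule gives

$$F^w(q)=\frac{\sum_{A\ni0}W(A)\prod_{s\in A}q_s\prod_{s\notin A}(1-q_s)}{\sum_{A}W(A)\prod_{s\in A}q_s\prod_{s\notin A}(1-q_s)}.\tag{1}$$

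This is continuous on $[0,1]^{S_w}$.

## Theoretical analysis of filter cascades

### When is a filter indecomposable?

A *filter of span $d$* is a map of real sequences of the form $\Phi(x)_i=\phi(x_{i+j},\dots,x_{i+j+d})$, with $j$ fixed and $\phi$ continuous. Norms are supremum norms.

Consider a filter $F(x)_i=f(x_{i-w},\dots,x_{i+w})$, where $w\ge1$ and $f$ is $C^2$ near $(c,\dots,c)$. Let $p_k$ and $Q_{kl}$, for $-w\le k,l\le w$, be the first and second partial derivatives of $f$ there. Put

$$p(z)=\sum_k p_kz^k,\qquad B(\alpha,\beta)=\sum_{k,l}Q_{kl}\,\beta^k\alpha^{l-k}.$$

**Theorem 1** *Suppose that*

*(i) $p_{-w}p_w\neq0$, and $p$ has zeros inside and outside the unit circle but none on it;*

*(ii) $B(\alpha,\beta)\ne0$ whenever $\alpha,\beta$ are zeros of $p$ on opposite sides of the circle.*

*Then no finite composition of filters of span less than $2w$ agrees with $F$ on a neighbourhood of the constant sequence $c$.*

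Given (i), condition (ii) holds for almost every Hessian, since it only asks that finitely many non-zero linear forms in $Q$ do not vanish. It fails for linear filters.

The condition is suggested by the cascade formula for Volterra kernels [10]. For two $C^2$ stages, that formula makes $B(\alpha,\beta)$ vanish when $\alpha$ is a zero of the first stage and $\beta$ of the second. Our stages need not be differentiable anywhere, so we must find a substitute for their zeros. We shall show that an initial part of the cascade either is locally reversible or forgets everything that $F$ forgets. We then show that a narrow stage cannot pass from the first condition to the second.

By subtracting constants, assume that $c=0$ and that every filter fixes $0$. "Small" means lying in a sufficiently small ball about $0$. For a finite interval $I$, let $I^{+r}$ denote $I$ extended by $r$ sites at each end.

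The map $F$ is $C^1$ near $0$ in $\ell^\infty$, and its derivative $L_x$ is a band matrix. By (i), $L_0$ is invertible on $\ell^\infty$. So $F$ has a local $C^1$ inverse, and $\|F(x)\|\ge\kappa\|x\|$ for small $x$ and some $\kappa>0$.

Let $K_x$ be the kernel of $L_x$ among *all* sequences. It has dimension $2w$ for small $x$. The space $K=K_0$ contains no bounded sequence except $0$.

Near $0$, $f$ is strictly monotone in its first and last arguments. This has two consequences.

**(P)** If small $a,b$ satisfy $F(a)=F(b)$ on $I$, and agree at $2w$ consecutive sites of $I^{+w}$, then they agree throughout $I^{+w}$.

**(M)** Near $0$, the solutions $x\in\mathbb R^{I^{+w}}$ of "$F(x)=0$ on $I$" form a $2w$-dimensional $C^1$ manifold $M_I$. Any $2w$ consecutive entries are coordinates on it. Extending $x$ by zeros, the tangent space at $x$ is the restriction of $K_x$.

For the next five lemmas, suppose that $F=G\circ H$ near $0$, where the filters $G,H$ read only sites within distance $r\ge w$.

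### Which sequences can an intermediate stage produce?

**Lemma 1** *Every small $y$ equals $H(x)$ for $x=F^{-1}(G(y))$.*

*Proof.* Choose a small closed ball $U$ of radius $\eta$. Choose $\delta$ so that $\|y\|<\delta$ implies $\|G(y)\|<\kappa\eta$. Then $H$ is injective on $U$, because $F$ is, and it maps the boundary of $U$ outside the open $\delta$-ball.

Restrict to sequences of period $n$. By invariance of domain and compactness, $H(U)$ meets the open $\delta$-ball in a relatively open and closed set. This set contains $0$, so it is the whole ball.

A general $y$ in the $\delta$-ball is a pointwise limit of periodic ones. Their preimages have a pointwise limit point $x\in U$, and $H(x)=y$. Finally $F(x)=G(y)$. ∎

### Which perturbations does it fail to see?

Let $x$ be small and finitely supported. Define $C_I(x)$ to be the set of sequences $v$ for which there are pointwise convergent sequences $a_n\to x$ and $v_n\to v$, and positive numbers $t_n\to0$, with

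$$H(a_n+t_nv_n)=H(a_n)\quad\text{on }I.$$

Membership depends only on the entries of $x$ and $v$ in $I^{+r}$. Exchanging the two arguments of $H$ shows that $C_I(x)=-C_I(x)$.

Let $V_I(x)$ be the linear span of $C_I(x)$, and put $V(x)=\bigcap_I V_I(x)$. Since $F=G\circ H$ is $C^1$, each $v\in C_I(x)$ has $(L_xv)_i=0$ whenever $[i-r,i+r]\subseteq I$. Hence $V(x)\subseteq K_x$. In particular, $V=V(0)$ is a shift-invariant subspace of $K$.

**(T)** If $v\in K$ lies in $V_I(0)$ for every $I$ in some right half-line, then $v\in V$. The same holds for left half-lines.

Indeed, such $v$ form a shift-invariant subspace of $K$. Since it has finite dimension, one half-line serves for all its members. Any $I$ can be shifted into that half-line, with $v$ shifted along with it.

The next lemma transfers these directions from $0$ to $x$. For any sequence $v$, the sequence $(L_x-L_0)v$ has finite support, so we may define

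$$T_xv=v-L_x^{-1}(L_x-L_0)v.$$

This maps $K$ into $K_x$. If $T_xv=0$ then $v$ is bounded, so $T_x:K\to K_x$ is injective, and hence bijective.

**Lemma 2** *Let $x$ be small and supported in an interval $I_0$. Let $I\supseteq I_0^{+3r}$ and $v\in C_I(0)$. There are $a'_n,b'_n\to x$ and positive $t_n\to0$ such that*

$$a_n'=x\text{ on }I_0,\qquad H(a'_n)=H(b'_n)\text{ on }I,\qquad (b'_n-a'_n)/t_n\to T_xv\text{ on }I^{+r}.$$

*In particular, $T_xV\subseteq V(x)$.*

*Proof.* Take $a_n,v_n,t_n$ from the definition of $C_I(0)$. We may set $a_n$, $v_n$ and $v$ to zero outside $I^{+r}$, which does not change $T_xv$ on $I^{+r}$. Put $b_n=a_n+t_nv_n$. Let $a_n'$ equal $x$ on $I_0$ and $a_n$ elsewhere, and put

$$y_n=H(a'_n)+H(b_n)-H(a_n).$$

The difference $H(a'_n)-H(a_n)$ is supported in $I_0^{+r}$, while $H(b_n)-H(a_n)$ vanishes on $I$. No window of $G$ meets both supports. Therefore

$$G(y_n)=F(a'_n)+F(b_n)-F(a_n).$$

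Set $b_n'=F^{-1}(G(y_n))$. By Lemma 1, $H(b'_n)=y_n$, which equals $H(a_n')$ on $I$. Since $F$ and $F^{-1}$ are $C^1$, the last display gives

$$(b'_n-a'_n)/t_n\to L_x^{-1}L_0v=T_xv.$$

Thus $T_xC_I(0)\subseteq C_I(x)$ for all large $I$. Taking spans and intersections proves the final assertion. ∎

**Lemma 3** *Either $V=\{0\}$ or $V=K$.*

*Proof.* Suppose $V\neq\{0\}$, and complexify. By shift invariance, $V$ contains a sequence $v_j=\alpha^j$ with $p(\alpha)=0$.

Let $x$ equal $t$ at site $0$ and vanish elsewhere. Then $T_xv\in V(x)\subseteq K_x$. On the sites $j\ge1$, the sequence $T_xv$ agrees with a member of $K$. This member lies in $V_I(x)=V_I(0)$ for all $I$ far enough to the right, so it lies in $V$ by (T).

It follows that $(v-T_xv)/t$ agrees on $j\ge1$ with a member of $V$. So does its limit as $t\to0$, which is

$$u=L_0^{-1}b,\qquad b_i=\sum_l Q_{-i,l}\,\alpha^{i+l},$$

where $b_i=0$ for $|i|>w$. In the same way, $u$ agrees on $j\le-1$ with another member of $V$.

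Since $\sum_ib_iz^{-i}=B(\alpha,z)$, we have

$$u_j=\frac1{2\pi \mathrm i}\oint_{|z|=1}\frac{B(\alpha,z)}{p(z)}\,z^{j-1}\,dz .$$

Suppose $|\alpha|>1$. For $j\ge1$, $u_j$ is the sum of the residues at the inner zeros of $p$. By (ii), an inner zero $\beta$ of multiplicity $m$ contributes $\beta^j$ times a polynomial in $j$ of degree exactly $m-1$. The shifts of this sum span all solutions associated with the inner zeros, so $V$ contains them all.

If $|\alpha|<1$, the sites $j\le-1$ show likewise that $V$ contains all solutions associated with the outer zeros. There are zeros of both kinds, so applying the two statements in succession gives $V=K$. ∎

### What do the two alternatives mean?

Call $H$ *reversible* if there is an $\ell$ such that any small $a,b$ with $H(a)=H(b)$ on $[i-\ell,i+\ell]$ have $a_i=b_i$.

**Lemma 4** *If $V=\{0\}$, then $H$ is reversible.*

*Proof.* Otherwise there are $a_n,b_n\to0$, differing at site $0$, with $H(a_n)=H(b_n)$ on $[-n,n]$. Put

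$$t_n=\max_{0\le j<2w}|(b_n-a_n)_j|,\qquad v_n=(b_n-a_n)/t_n.$$

We have $F(a_n)=F(b_n)$ on $[r-n,n-r]$. By the mean value theorem, $v_n$ satisfies there a linear recurrence whose coefficients tend to the $p_k$. Since $p_{\pm w}\ne0$, a subsequence converges pointwise to a non-zero $v$. This $v$ belongs to every $C_I(0)$, a contradiction. ∎

**Lemma 5** *If $V=K$, then any small $x$ with $F(x)=0$ on $[i-r,i+r]$ has $H(x)_i=0$.*

*Proof.* Take $i=0$. Put $I_0=[-r,r]$, $I=I_0^{+3r}$ and $M=M_{[w-r,\,r-w]}\subset\mathbb R^{I_0}$. The set $Z=\{x\in M:H(x)_0=0\}$ is closed in $M$ and contains $0$. We show that it is a neighbourhood of $0$ in $M$.

Fix a small $x\in Z$, extended by zeros, and apply Lemma 2 to any $v\in C_I(0)$. Since $a'_n=x$ on $I_0$ and $H(b_n')=H(a_n')$ on $I$, the restriction of $b'_n$ to $I_0$ lies in $Z$. So the restriction of $T_xv$ is a limit of rescaled secants from $x$ to points of $Z$.

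These restrictions form a set symmetric about zero. They span the tangent space of $M$ at $x$, because $K\subseteq V_I(0)$ and $T_xK=K_x$.

We finish with a nearest-point argument of the kind used by Bony [2]. Identify $M$ with a Euclidean ball by the coordinates in (M). Let $\xi$ be near its centre, and let $x$ be a point of $Z$ nearest to $\xi$. Every limiting secant at $x$ has non-positive inner product with $\xi-x$. A symmetric spanning set can satisfy this only if $\xi=x$. Thus $\xi\in Z$. ∎

### Can a narrow stage pass from one to the other?

*Proof of Theorem 1.* Suppose that $F=G_m\circ\dots\circ G_1$ near $0$, with all spans less than $2w$. The lemmas apply to each $H_k=G_k\circ\dots\circ G_1$, with a common $r$.

The identity $H_0$ is reversible, while $H_m=F$ is not, by (M). Let $k$ be the first index for which $H_k$ is not reversible. Write $R=H_{k-1}$ and $g=G_k$, and let $d<2w$ be the span of $g$. Then $R$ is reversible, with some constant $\ell$. By Lemmas 3 and 4, $g\circ R$ satisfies the conclusion of Lemma 5.

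We now count dimensions across a cut, as Abelson [1] did for smooth protocols. Fix a large $N$. By invariance of domain, the continuous map

$$M_{[-N,N]}\ni x\mapsto\big(R(x)_1,\dots,R(x)_d\big)\in\mathbb R^d$$

is not injective on any neighbourhood of $0$. Choose distinct small $a,b$ with the same image. Let $y$ equal $R(a)$ on $(-\infty,d]$ and $R(b)$ on $[1,\infty)$.

By Lemma 5, both $g(R(a))$ and $g(R(b))$ vanish on $[r-N,N-r]$. Every window of $g$ lies in one of the two half-lines, so $g(y)$ vanishes there too.

By Lemma 1, $y=R(h)$ for a small $h$. Applying the remaining stages to $g(y)$ shows that $F(h)=0$ on $I=[2r-N,N-2r]$.

Reversibility of $R$ gives $h=a$ at sites $i\le-\ell$, and $h=b$ at sites $i>\ell$. For large $N$, each of these ranges contains $2w$ consecutive sites of $I$. Property (P) now gives $a=h=b$ on $I$, and then $a=b$. This is a contradiction. ∎

## Consequences for relaxation labeling

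### Can any continuous scheme match $F^w$?

A *column* is a set of pixels with a given first coordinate. We now allow each update to read any finite neighbourhood contained in $2w$ consecutive columns. The window $S_w$ occupies $2w+1$ columns, so this restriction cannot be weakened.

**Theorem 2** *In either image model, let $w\ge2$. No finite sequence of continuous updates, each reading at most $2w$ consecutive columns, computes $F^w$. More precisely, for every sufficiently small $q_*>0$, each such scheme differs from $F^w$ on images uniformly and arbitrarily close to the constant image $q_*$.*

*Proof.* Restrict to images that are constant on columns. Each update then becomes a filter of span less than $2w$, once its arguments are clipped to $[0,1]$. Passing to and from the log-odds $x_s=\log(q_s/(1-q_s))$ adds filters of span zero near the constant image.

Let $F$ be the filter induced by $F^w$ in log-odds. It suffices to verify (i) and (ii) at $c=\log\varepsilon$, for all small $\varepsilon>0$.

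**A series for the posterior.** Put $t_s=e^{x_s}$. By (1), the log-odds of $F^w$ are

$$x_0+\text{const}+\Psi(t),\qquad \Psi=\log Z_1-\log Z_0,$$

where

$$Z_0=\sum_{A\not\ni0}\frac{W(A)}{W(\emptyset)}\prod_{s\in A}t_s,\qquad Z_1=\sum_{A\not\ni0}\frac{W(A\cup\{0\})}{W(\{0\})}\prod_{s\in A}t_s .$$

The function $\Psi$ is analytic at $t=0$. Consider one of its monomials, with coefficient $\psi$, total degree $n$, and degree $n_k$ in the variables of column $k$. It contributes $\psi n_k\varepsilon^n$ to $p_k$ and $\psi n_kn_l\varepsilon^n$ to $Q_{kl}$. The term $x_0$ adds $1$ to $p_0$.

Call $\{s:|s|_1=w\}$ the *rim*. Let $\Gamma$ be the lattice graph on $S_w$, with all pairs of rim sites also joined when $D\geq2$. Only rim sites have neighbours outside $S_w$, so $W$ factors over the cliques of $\Gamma$. Define

$$\omega_s=\frac{W(\{s\})}{W(\emptyset)},\qquad\theta_{ss'}=\frac{W(\{s,s'\})W(\emptyset)}{W(\{s\})W(\{s'\})}.$$

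On lattice edges, $\theta$ equals $P_{00}P_{11}/(P_{01}P_{10})$ or $e^{4J}$, according to the model. In particular it is not $1$. We need two facts about the series.

(a) *The sites occurring in a monomial of $\Psi$ form a connected set in $\Gamma$ that contains a neighbour of the origin.* To see this, set all other variables to zero. Both $Z_0$ and $Z_1$ factor over the components of the remaining sites. A component not adjacent to the origin gives the same factor in both.

(b) *If $0=s_0,s_1,\dots,s_n$ is a chordless path in $\Gamma$, the coefficient of $t_{s_1}\cdots t_{s_n}$ is*

$$\prod_{j=1}^n\omega_{s_j}(\theta_{s_{j-1}s_j}-1).$$

Again set the other variables to zero, and sum from the far end of the path. This gives

$$\Psi=\log\frac{1+\theta_{s_0s_1}\lambda_1}{1+\lambda_1},\qquad \lambda_j=\omega_{s_j}t_{s_j}\frac{1+\theta_{s_js_{j+1}}\lambda_{j+1}}{1+\lambda_{j+1}},\qquad\lambda_n=\omega_{s_n}t_{s_n}.$$

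Retaining the terms linear in each variable proves (b).

By (a), there are two possibilities for the sites of a monomial. Either they are connected by lattice edges, or $D\geq2$ and they include two rim sites. In the second case they also include a site at each distance $1,\dots,w-1$ from the origin, so $n\ge w+1$. In both cases, a monomial meeting column $k$ has $n\geq|k|$.

**Condition (i).** For $k\neq0$, the only monomial of degree $|k|$ meeting column $k$ is the straight path from the origin. By (b) and reflection symmetry,

$$p_0=1+O(\varepsilon),\qquad p_k=p_{-k}=\gamma_k\varepsilon^k(1+O(\varepsilon))\quad(1\le k\le w),$$

with every $\gamma_k\ne0$. Hence $p(\xi/\varepsilon)\to1+\sum_{k=1}^w\gamma_k\xi^k$, locally uniformly in $\xi\neq0$. So $p$ has $w$ zeros whose moduli have exact order $1/\varepsilon$. Its other $w$ zeros are their reciprocals. This proves (i).

**Condition (ii).** Reflection symmetry gives $B(\alpha,\beta)=B(1/\alpha,1/\beta)$, so we may take $|\alpha|\asymp1/\varepsilon$ and $|\beta|\asymp\varepsilon$. A monomial of degree $n$ meeting columns $k$ and $l$ then contributes to the $(k,l)$ term of $B$ at order $\varepsilon^\chi$, where

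$$\chi=n+2k-l .$$

We show that the contributions with least $\chi$ do not cancel.

In the tooth-comb model, (a) forces $k$ and $l$ to be non-zero and of the same sign. If both are positive, then $\chi>0$. If both are negative, then

$$\chi\ge|l|-|k|\ge1-w.$$

Equality holds only for $k=-w$, $l=-1$ and the straight path of degree $w$. Its coefficient is $\gamma_w\neq0$, so $B(\alpha,\beta)\ne0$ for small $\varepsilon$.

In the Ising model there are four cases.

- If $k\ge0$, then $\chi\ge n-l\ge0$.
- If $k<0$ and $l\le0$, then $\chi\ge n-2|k|\ge-w$.
- If $k<0<l$ and the sites are connected by lattice edges, then $n\ge|k|+l$, so $\chi\ge-w$.
- If $k<0<l$ and there are two rim sites, then $\chi\ge(w+1)-3w=1-2w$.

Since $w\ge2$, we have $1-2w<-w$. The value $1-2w$ requires $k=-w$, $l=w$ and $n=w+1$. Exactly two monomials qualify. Each consists of the straight path to one of the tips $(\pm w,0,\dots,0)$, together with the opposite tip.

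By (b) and symmetry, these two monomials have the same coefficient. It is a non-zero multiple of $\theta^*-1$, where $\theta^*$ is the value of $\theta$ for the two tips. It remains to show that $\theta^*>1$.

Condition on $Y=0$ throughout $S_w$. Switching one tip to class 1 multiplies the weight of an exterior configuration by a constant times

$$\phi_\pm=\exp\Big(2J\sum\sigma_s\Big),$$

the sum being over the exterior neighbours of that tip. Thus $\theta^*=\mathbb E(\phi_+\phi_-)/(\mathbb E\phi_+\,\mathbb E\phi_-)$ under the conditional law.

We use the FKG inequality [3]: in an Ising ferromagnet with arbitrary external fields, increasing local functions have non-negative covariance. This passes to infinite-volume limits, so it holds for our conditional law.

Let $\sigma_\pm$ be the spins at $(\pm(w+1),0,\dots,0)$. For small $\zeta>0$, the functions $\phi_\pm-\zeta\sigma_\pm$ are increasing. Therefore

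$$\operatorname{Cov}(\phi_+,\phi_-)\ge\zeta^2\operatorname{Cov}(\sigma_+,\sigma_-).$$

Join these two sites by a shortest path outside $S_w$, which exists since $D\ge2$, and condition on all spins off the path. The conditional means of $\sigma_\pm$ are increasing local functions, so their covariance is non-negative. The conditional covariance is strictly positive, since the path is a Markov chain with a positive coupling at each step. Hence $\theta^*>1$.

This proves (ii), and Theorem 1 applies. ∎

### Is there a best continuous scheme?

Define the *excess* of a nearest-neighbour scheme with $w$ iterations as its mean squared error minus that of $F^w$. Its output at the origin depends only on $S_w$, so

$$\mathbb E(Y_0-q_0^w)^2-\mathbb E(Y_0-F^w)^2=\mathbb E(q_0^w-F^w)^2.\tag{2}$$

**Theorem 3** *In either image model, let $w\geq2$ and consider nearest-neighbour schemes with $w$ iterations.*

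*(a) Some Borel measurable scheme computes $F^w$ exactly.*

*(b) For each $\delta>0$, some continuous scheme has $P(q_0^w=F^w)>1-\delta$.*

*(c) Suppose the law of $q^0_0$ has support $[0,1]$, as it does for Gaussian data with distinct class means and a common variance. Then the excess has infimum zero over continuous schemes, but no continuous scheme attains it. The infimum over any equicontinuous family of schemes is positive.*

*Proof.* (a) We use the familiar device of coding several real numbers in one. For $1\le k<w$, choose a Borel isomorphism $[0,1]^{S_k}\to[0,1]$. At iteration $k$, a pixel decodes the values in its neighbourhood and so recovers the initial PPs within distance $k$. It encodes these if $k<w$, and applies $F^w$ if $k=w$.

(b) In this scheme, the input to $g^k$ has the same law at every pixel. By the theorems of Lusin and Tietze, $g^k$ agrees with a continuous $[0,1]$-valued function outside a set of arbitrarily small probability under that law. The output at the origin involves finitely many evaluations. A union bound shows that the replacements leave it unchanged with probability greater than $1-\delta$.

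(c) The infimum is zero by (b). The joint law of the initial PPs on $S_w$ has a positive density with respect to the product of their marginals, namely the denominator of (1). It therefore has full support. By (2), a continuous scheme with zero excess would equal $F^w$ everywhere, contrary to Theorem 2.

Finally, an equicontinuous sequence of schemes with excess tending to zero would have a uniformly convergent subsequence. Its limit would be a continuous scheme with zero excess. ∎

### Is incremental optimality optimal?

**Corollary** *In either image model, suppose that $q_0^0$ has a positive density on $(0,1)$. Then some continuous nearest-neighbour scheme has a strictly smaller mean squared error after two iterations than IOU has.*

*Proof.* By Theorem 3 it suffices to show that IOU has positive excess. Otherwise $F^2$ would be, Lebesgue-almost everywhere, a function of the values of $F^1$ at the pixels of $S_1$.

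Work in log-odds, at the constant image with small odds $\varepsilon$. The Jacobian of those values with respect to $(x_s)_{s\in S_1}$ is the identity plus $O(\varepsilon)$. Together with the remaining $x_s$ in $S_2$, they therefore form smooth local coordinates.

By Fubini's theorem and continuity, $F^2$ is locally a continuous function of the $F^1$ values alone. Extending that function gives a continuous scheme that matches $F^2$ near the constant image. This contradicts Theorem 2. ∎

## Conclusions

For two classes, class-conditionally independent data, and the tooth-comb or Ising model, we have obtained the following.

- No finite number of continuous updates, each narrower than the window, computes the posterior on a window of radius $w\ge2$ (Theorem 2). Poole's conclusion thus holds for all continuous schemes, at every depth.
- Continuity cannot be dropped, since a measurable scheme computes that posterior in $w$ steps (Theorem 3).
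- When the initial PPs have full support, every continuous nearest-neighbour scheme of $w\geq2$ iterations is beaten in mean squared error by another (Theorem 3). When they have a positive density, two iterations of IOU are also beaten (Corollary).

The obstruction belongs to nonlinear filters generally, and it can be detected from two derivatives at one constant input (Theorem 1).

These results concern exact PPs and their mean squared error. The near-optimal schemes store codes at intermediate stages, so their intermediate values need not be honest probabilities. We have no numerical lower bound on the excess for a given modulus of continuity. We have not treated three or more classes, nor decided whether a continuous scheme can reproduce only the maximum *a posteriori* decisions of $F^w$.
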